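# Adversarial Markov Decision Processes with Outcome-Dependent Delays: Cost-Weighted Regret Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for adversarial Markov decision processes (MDPs) with delayed feedback scale with the total delay $D$ and assume that the delays are fixed in advance. We study episodic MDPs with unknown transitions and bandit feedback, against an adaptive adversary who decides when to report each incurred cost after seeing it. We give a polynomial-time policy optimization algorithm that needs no knowledge of the delays. With $S$ states, $A$ actions, horizon $H$ and $K$ episodes, its regret is $\widetilde O(\sqrt{H^3SAK}+\Gamma)$ with high probability, up to a lower-order term. The quantity $\Gamma$ truncates the realized delays and weights the delay of each cost by that cost. When all delays are at most $d$, the price of delay is $\widetilde O(\sqrt{HdC^\star}+H^2d)$, where $C^\star$ is the total cost of the best policy. We prove matching lower bounds for this case, and for every list of delays in its worst order.

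## 1 Introduction

How long a learner waits for feedback often depends on what happened. A complaint may arrive weeks after a bad recommendation, while a satisfied user never reports anything. A late report also matters little when the cost it carries is small. The total delay reflects neither fact.

Lancewicki, Rosenberg and Mansour (2022) introduced adversarial MDPs with delayed feedback. An oblivious adversary assigns a delay $d^k$ to each episode, and $D=\sum_k d^k$. They proved regret of order $\sqrt{K+D}$ with full information and $(K+D)^{2/3}$ with bandit feedback. Later work improved these rates in the same model (Table 1).

We strengthen the model and sharpen the bound. The trajectory of episode $k$ has a delay $e^k$, chosen adaptively before the episode. The cost $c^k_h$ incurred at step $h$ has its own delay $d^k_h\ge e^k$. This delay may depend on the trajectory, on the cost and on later events, and it may be infinite. Define

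$$\Psi(\beta)=\sum_{k,h}c^k_h\min\Big\{1,\frac{d^k_h}{\beta}\Big\}+H\,\Big|\Big\{k:e^k>\frac\beta H\Big\}\Big|,\qquad \Gamma=\inf_{\beta>0}\{H\beta+\Psi(\beta)\}.$$

Our main result (Theorem 1) is regret $\widetilde O(\sqrt{H^3SAK}+\Gamma)$, up to a lower-order term. It has four consequences.

- **Outcome-dependent delays.** With immediate trajectories, delay costs $\widetilde O(\sqrt{HD_c})$, where $D_c=\sum_{k,h}c^k_hd^k_h$. Zero costs need never be reported.
- **Small costs.** Delays of at most $d$ cost $\widetilde O(\sqrt{HdC^\star}+H^2d)$, even if trajectories are delayed. If $d$ and $C^\star$ are of order $\sqrt K$, the regret is of order $\sqrt K$, whereas $\sqrt D$ is of order $K^{3/4}$.
- **The comparator's delays.** A variant pays only for the delays that the comparator policy would experience.
- **Optimality.** For large $K$, the bound is tight up to logarithms for every list of delays in its worst order, and not only for the worst list with a given sum.

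| | Setting | Regret |
|---|---|---|
| Lancewicki et al. (2022) | oblivious, full information | $H^2S\sqrt{AK}+H^{3/2}\sqrt{SD}$ |
| Lancewicki et al. (2022) | oblivious | $HS\sqrt AK^{2/3}+H^2D^{2/3}$ |
| Jin et al. (2022)† | oblivious | $H^2S\sqrt{AK}+(HSA)^{1/4}H\sqrt D$ |
| Zierahn et al. (2025)† | oblivious, in expectation | $H^2S\sqrt{AK}+H\sqrt D$ |
| **Theorem 1** | adaptive, outcome-dependent | $\sqrt{H^3SAK}+\Gamma$ |
| **Corollary 2** | the same, delays at most $d$ | $\sqrt{H^3SAK}+\sqrt{HdC^\star}+H^2d$ |

*Table 1: Bounds for unknown transitions, with bandit feedback unless stated. Logarithms and lower-order terms are omitted. Bounds marked † have a further term linear in the maximal delay.*

### 1.1 Related work

**Delays in RL.** Besides the works in Table 1, Lancewicki, Rosenberg and Sotnikov (2023) obtained the rate $\sqrt{K+D}$ by policy optimization under bandit feedback. Howson, Pike-Burke and Filippi (2023) treat stochastic costs and delays.

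**Delays in bandits.** Skipping long delays goes back to Thune, Cesa-Bianchi and Seldin (2019), and Zimmert and Seldin (2020) made it adaptive. Lancewicki et al. (2021) study reward-dependent delays in stochastic bandits. The closest precedent for our type of bound is van der Hoeven and Cesa-Bianchi (2022), who give loss-dependent bounds for experts and bandits with arm-dependent delays.

**Adversarial MDPs without delays.** Jin et al. (2020) proved regret $\widetilde O(H^2S\sqrt{AK})$. Kulkarni et al. (2026) and Levy et al. (2026) obtained the optimal dependence on $S$. Li and Tsuchiya (2026b) and Zhang (2026) reached the optimal rate, which is $\sqrt{H^3SAK}$ in our notation. Our first term is therefore known when there are no delays.

**Borrowed techniques.** Spreading a cost over later episodes follows Kulkarni et al. (2026) and Li and Tsuchiya (2026b), who build on geometric resampling (Neu and Bartók 2016). Levy et al. (2026) absorb policy drift by a discount and control it at the level of trajectories. Regularized $Q$-functions appear in Li and Tsuchiya (2026a), frozen multiplicative estimates of transitions in Li and Tsuchiya (2026b), and squared Hellinger error terms in Zhang (2026). The rule in Section 4.2 is inspired by defensive forecasting (Vovk, Takemura and Shafer 2005). To our knowledge, that rule, the delivery schedule of Section 4.1 and the damping of Section 4.3 are new.

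## 2 Setting

The MDP has $S$ states, $A\ge2$ actions, horizon $H$, initial state $s_{\rm init}$ and an unknown step-dependent transition function $p$. We call $x=(h,s,a)$ a *pair* and $(x,s')$ an *edge*. Trajectories end in a fixed dummy state at step $H+1$. For a Markov policy $\pi$, let $q^\pi(x)$ be the probability of visiting $x$.

There are $K$ episodes, and $K$ is known. Before episode $k$, the adversary uses the entire history to choose a cost function $c^k$ with values in $[0,1]$ and a delay $e^k\in\{0,1,\dots,\infty\}$. The learner plays $\pi^k$, visits pairs $x^k_1,\dots,x^k_H$ and incurs costs $c^k_h=c^k(x^k_h)$.

The trajectory is revealed at the end of episode $k+e^k$. The cost $c^k_h$ is revealed at the end of episode $k+d^k_h$, where $d^k_h\ge e^k$. Reports carry their indices. The adversary need not commit to $d^k_h$: after each episode it may use the entire history to decide which costs to report. With $q^k=q^{\pi^k}$, the regret is

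$$\mathcal R_K=\sum_{k=1}^K\langle q^k,c^k\rangle-C^\star,\qquad C^\star=\min_\pi\sum_{k=1}^K\langle q^\pi,c^k\rangle .$$

The two models of Lancewicki et al. (2022) are the oblivious cases with $d^k_h=d^k$ and either $e^k=0$ or $e^k=d^k$.

**Notations.** $\mathbb I^k(x)$ indicates a visit to $x$ in episode $k$. The expectation $\mathbb E_k$ conditions on everything chosen before trajectory $k$ is drawn. For a nonnegative kernel $p'$, not necessarily normalized, $q^{\pi,p'}$ is defined by the usual forward recursion. For a value function with $V_{H+1}=0$, write $V(x)=V_h(s)$ and $p'V(x)=\sum_{s'}p'(s'|x)V_{h+1}(s')$. Telescoping gives

$$\langle q^{\pi,p'},V-p'V\rangle=V_1(s_{\rm init}).\tag{1}$$

Let $L=\lceil C_0\ln(HSAK/\delta)\rceil$ for a large absolute constant $C_0$. The symbols $\lesssim$, $\widetilde O$ and $\widetilde\Omega$ hide absolute constants and powers of $L$.

## 3 Warm-up: reusing the last observed cost

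This section gives intuition only. Suppose a pair is visited with a fixed probability $q$. In every episode, replace its cost by the cost incurred at the latest earlier visit.

Each cost is picked up with probability $q$ and reused for $1/q$ episodes on average, so the total charged to a comparator is about right. Along the learner's own visits, the new sequence is the true one shifted by one visit, so the learner's total is about right too. If $q$ changes slowly, a mild decay of the stored cost keeps it optimistic.

This surrogate does not involve the cost delays. They only determine when it can be computed, so their dependence on outcomes cannot bias it. Using the surrogate $\Delta$ episodes late costs its value times $q^k(x)-q^{k+\Delta}(x)$.

We therefore need a full-information learner that is optimal against adaptive costs and whose occupancies move slowly in every coordinate.

## 4 Damped policy optimization

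The algorithm runs in phases, each with a parameter $\beta$ that is a multiple of $H$. A phase starts from scratch, numbers its episodes from 1 and ignores feedback from earlier phases. Set

$$m=\frac\beta H,\quad \lambda=\frac1{10m},\quad \eta=\frac{\lambda}{30HL},\quad \mu=\frac{SA}\beta,\quad \epsilon=\frac1{4H^3S^2A},\quad n_0=\frac{100L}{\epsilon^2}.$$

Episode $k$ is *timely* if $e^k\le m$ and *late* otherwise.

The policy $\pi^1$ is uniform. At the start of episode $k$ we compute two functions $Q^k$ and $\hat Q^k$, backward in $h$, as described below. The value function of $Q^k$ is the soft minimum

$$V^k_h(s)=-\frac1\eta\ln\sum_a\pi^k_h(a|s)e^{-\eta Q^k(h,s,a)},$$

and $\hat V^k$ is obtained from $\hat Q^k$ in the same way. The next policy is

$$\pi^{k+1}_h(a|s)\propto\pi^k_h(a|s)\exp\Big(-\frac\eta2\big(Q^k+\hat Q^k\big)(h,s,a)\Big).\tag{2}$$

### 4.1 Handling delayed costs

Let ${\rm up}(t)$ be the smallest of $1,2,4,\dots$ that exceeds $t$. The *class* of a timely episode $k$ is ${\rm up}(e^k)$.

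For timely $k$ and $x=(h,s,a)$, let $i<k$ be the latest episode of the same class that visited $x$. We call $(i,h)$ the *source* of $(k,x)$ and set

$$\tilde c^k(x)=(1-3\lambda)^{k-i}c^i_h .$$

If $k$ is late or there is no such $i$, then $\tilde c^k(x)=0$.

If $d^i_h\le\beta$, this surrogate is *delivered* in episode $k+{\rm up}(d^i_h)$. Otherwise it is never delivered. Let $\ell^j(x)$ be the sum of the surrogates for $x$ delivered in episode $j$, divided by $16L$.

Since ${\rm up}(d^i_h)\ge{\rm up}(e^i)$, the source cost and all trajectories of this class up to episode $k$ have arrived by the time of delivery. So $\ell^j$ is known at the start of episode $j$. Each lag contributes at most one surrogate to $\ell^j(x)$. Hence there are at most $L$ of them, and $\ell^j(x)\in[0,1]$.

### 4.2 Handling unknown transitions and delayed trajectories

Divide the phase into blocks of $m$ episodes. In block $i$, the *data* are the timely trajectories of blocks $1,\dots,i-2$, all of which have arrived. Block $i$ and its episodes are *regular* if $i\ge3$ and at least half of block $i-2$ is timely.

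Let $n^k(x)$ be the number of visits to $x$ in the data, or 1 if there are none. Let $\bar p^k(\cdot|x)$ be the empirical distribution, chosen arbitrarily if there are none. The set $\mathcal P^k$ contains the transition functions $p'$ with

$$\Big|\sqrt{p'(s'|x)}-\sqrt{\bar p^k(s'|x)}\Big|\le\sqrt{L/n^k(x)}\quad\text{for every edge}.$$

Given $V^k_{h+1}$, let $y^-$ and $y^+$ be the minimum and maximum of $p'V^k(x)$ over $\mathcal P^k$, and let $w^k(x)=y^+-y^-$. Let $q^-$ and $q^+$ be the minimum and maximum of $q^{\pi^k,p'}(x)$ over $\mathcal P^k$. These are computable by dynamic programming, as in Jin et al. (2020). We set

$$Q^k(x)=\ell^k(x)+y^k(x),\qquad y^k(x)\in\{y^-,y^+\}.$$

Plain optimism always takes $y^-$. We also take $y^+$ once earlier choices have built up enough optimism.

The pair $x$ is *active* if $k$ is regular, $w^k(x)\le1/(SA)$ and $q^-\ge1/K$. An inactive pair takes $y^-$. An active pair has a *level* $\alpha\in\{1,\frac12,\frac14,\dots\}$ defined by $\alpha\le q^-<2\alpha$.

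We keep one *account* for each pair, level and block parity, with initial balance 0. Let $b$ be the balance of the relevant account and let $\psi(b)=\min\{2,\max\{0,L+3-b\}\}$.

- If $\alpha\psi(b)\le q^-$, the choice is *high*: $y^k(x)=y^+$ and $\rho=\alpha/q^-$.
- Otherwise it is *low*: $y^k(x)=y^-$ and $\rho=\alpha/q^+$.

If episode $k$ is timely, it is an *entry* of this account. When its trajectory joins the data, we add $X^k-(X^k)^2$ to the balance, where

$$X^k=\mu\rho\,\mathbb I^k(x)\big(V^k_{h+1}(s^k_{h+1})-y^k(x)\big).$$

Because of the parity, the balance used in a block includes all entries of that account from earlier blocks.

### 4.3 Damping

An edge becomes *known* once the data contain $n_0$ traversals of it. At that time we freeze

$$p^0(s'|x)=\Big(\sqrt{\bar p^k(s'|x)}-\sqrt{L/n^k(x)}\Big)^2$$

and initialize $\nu^k(x,s')=0$. Let $\hat p^k=p^0(1+\epsilon\nu^k)$ on known edges and $\hat p^k=0$ elsewhere. Write $\hat q^k=q^{\pi^k,\hat p^k}$ and $u^k(x)=4Sn_0/n^k(x)$.

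We pull $\hat q^k$ toward a slowly moving vector $\theta^k$, which starts from $\theta^1\equiv1/(SA)$. Define

$$f^k=\tfrac14\,{\rm sign}(\hat q^k-\theta^k),\qquad \hat Q^k(x)=f^k(x)+\max\Big\{\hat p^k\hat V^k(x)-Hu^k(x),\ -\frac{H-h}2-\frac14\Big\}.$$

Then update

$$\theta^{k+1}=\theta^k(1+\eta f^k),\qquad \nu^{k+1}(x,s')={\rm clip}_{[0,1]}\big(\nu^k(x,s')-\eta\hat V^k_{h+1}(s')/H\big).$$

### 4.4 Unknown delays and the main theorem

The first phase uses $\beta_0$, the least multiple of $H$ that is at least $\sqrt{HSAK}+H^7S^6A^3$.

After episode $t$ of a phase, we compute its *visible lateness*. This is the sum of $c^k_h\min\{1,d^k_h/\beta\}$ over the costs of the phase reported so far, plus $H$ times the number of its late episodes $k\le t-m$. When the visible lateness exceeds $H\beta$, a new phase starts with $\beta$ doubled.

**Theorem 1.** *The algorithm runs in polynomial time. Against every adversary of Section 2, with probability at least $1-\delta$,*

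$$\mathcal R_K=\widetilde O\big(\sqrt{H^3SAK}+\Gamma+H^8S^6A^3\big).$$

*Proof sketch.* Consider the first $T$ episodes of a phase and a comparator with occupancy $q^\star$. The regret is

$$\underbrace{\sum_k\langle q^k,c^k-\tilde c^k\rangle}_{(A)}+\underbrace{\sum_k\langle q^\star,16L\ell^k-c^k\rangle}_{(B)}+\underbrace{16L\sum_k\langle q^k-q^\star,\ell^k\rangle}_{(C)}+\underbrace{\sum_k\langle q^k,\tilde c^k-16L\ell^k\rangle}_{(D)}.\tag{3}$$

Terms (A) and (B) are the two errors discussed in Section 3. Term (C) is a full-information regret, and damping improves its bound by $4L\sum_k\|\hat q^k-\theta^k\|_1$. Term (D) is the price of late delivery. The gain in (C) pays for replacing $\hat q^k$ by the slow vector $\theta^k$ in (D), which leaves the cost-weighted delays. Appendices A and B give the full proof. ∎

## 5 Additional results

Write $R_0=\sqrt{H^3SAK}+H^8S^6A^3$.

**Bounds in terms of totals.** Let $e_{\max}=\max_ke^k$ and $E=\sum_ke^k$, and use $0\cdot\infty=0$ in $D_c$. Taking $\beta=\sqrt{D_c/H}+He_{\max}$ or $\beta=\sqrt{D_c/H}+\sqrt{HE}$ gives

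$$\Gamma\le2\sqrt{HD_c}+\min\{H^2e_{\max},\,2H^{3/2}\sqrt E\}.\tag{4}$$

In the models of Lancewicki et al. (2022), $D_c\le HD$ and $E\le D$.

**Corollary 2 (small costs).** *If all delays are at most $d$, then with probability at least $1-2\delta$,*

$$\mathcal R_K=\widetilde O\big(R_0+\sqrt{HdC^\star}+H^2d\big).$$

*Proof.* Let $C=\sum_{k,h}c^k_h$. By (4), $\mathcal R_K\lesssim R_0+\sqrt{HdC}+H^2d$. Freedman's inequality gives $C\le2(C^\star+\mathcal R_K)+O(HL)$. Substitute this and absorb $\mathcal R_K$ by the AM–GM inequality. ∎

**The comparator's delays.** Suppose that trajectories are immediate. Suppose also that before episode $k$ the adversary fixes a delay $d^k(x)$ for every pair, so that $d^k_h=d^k(x^k_h)$.

**Corollary 3.** *Given an integer $\tau\ge1$, let $\phi^k=\min\{1,d^k/\tau\}$. There is a polynomial-time algorithm such that, with probability at least $1-2\delta$, every policy $\pi$ satisfies*

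$$\sum_k\langle q^k-q^\pi,c^k\rangle\le\widetilde O(R_0+H\tau)+2\sum_k\langle q^\pi,\phi^k\rangle .$$

*Proof.* Run our algorithm on $\bar c^k=(c^k\,\mathbb I\{d^k\le\tau\}+2\phi^k)/3$. At a visited pair, this cost is known after $\tau\phi^k$ episodes. Also $c^k+\phi^k\le3\bar c^k\le c^k+2\phi^k$.

Evaluate $\Gamma$ at $\beta$ equal to $\tau$ times a sufficiently large polylogarithmic factor. Three times the regret for $\bar c$ is then at most $\widetilde O(R_0+H\tau)+\frac12\sum_k\langle\mathbb I^k,\phi^k\rangle$. By Freedman's inequality, the last term is at most $\sum_k\langle q^k,\phi^k\rangle+O(HL)$. This sum cancels against the same sum on the learner's side. ∎

**Lower bound.** Fix a list of $K$ pairs $(e^k,d^k)$ with $e^k\le d^k$, where $d^k$ is the delay of all costs of the episode. Let $\bar\Gamma$ be the value of $\Gamma$ when every $c^k_h$ is replaced by 1. It bounds $\Gamma$ from above and does not depend on the order of the list.

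**Theorem 4.** *Let $H,S,A\ge2$. The following hold for every algorithm, even with full information and an oblivious adversary.*

1. *For every list, some ordering of it and some instance force expected regret $\widetilde\Omega(\bar\Gamma)$.*
2. *Suppose all delays equal $d$, with $Hd\le K$, and let $0\le C\le HK$. Some instance with $C^\star\le C$ forces expected regret $\widetilde\Omega(\sqrt{HdC}+H^2d)$.*

The proof is in Appendix C. Domingues et al. (2021) prove the lower bound $\Omega(\sqrt{H^3SAK})$ without delays, for $S\ge11$, $A\ge4$, $H\ge6+3\log_AS$ and $K\ge HSA$. Under these conditions, and once $\sqrt{H^3SAK}$ dominates $R_0$, the minimax regret over the orderings of any list is $\widetilde\Theta(\sqrt{H^3SAK}+\bar\Gamma)$. For a fixed delay $d\le K/H$, this equals $\widetilde\Theta(\sqrt{H^3SAK}+H\sqrt{dK}+H^2d)$.

**Open problems.** The term $H^8S^6A^3$ is large, and we have not optimized it. The term $\sqrt{H^3SAK}$ does not adapt to small costs. Our proof also requires that the delay of a trajectory be chosen before that trajectory is drawn.

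## Appendix A. Full proof for one phase

Condition on the history before a phase with parameter $\beta\ge\beta_0$. Sums run over its first $T$ episodes. Let $N$ be the number of late episodes among them, and let $\Psi_T(\beta)$ be $\Psi(\beta)$ restricted to them.

**Proposition 5.** *With probability at least $1-\delta/K$, for all $T$ and all comparators $q^\star$,*

$$\sum_k\langle q^k-q^\star,c^k\rangle\lesssim H\beta+\Psi_T(\beta).$$

This is trivial if $\beta>K$, so assume $\beta\le K$. From $\beta^2\ge HSAK$ and $\beta\ge H^7S^6A^3$ we get

$$\frac H\eta,\ \ \eta H^2K,\ \ \frac H\lambda,\ \ \lambda HSAK,\ \ \frac{HSA}\mu,\ \ \mu H^2K,\ \ H\sqrt K,\ \ H^2S^2An_0\ \lesssim\ H\beta .$$

We also get $\eta H^2\le1$, $\mu H\le\frac12$, $m\mu^2H^2\le1$ and $\mu^2H^2K/m\le1$. We use these facts without further mention.

### A.1 Failure events

We exclude three kinds of failure.

1. **Confidence sets:** $p\notin\mathcal P^k$ for some $k$. Timeliness is decided before the episode, so the successors of $x$ in timely episodes are i.i.d. The data always form a prefix of this sequence. Chernoff's bound and ${\rm kl}(a,b)\ge(\sqrt a-\sqrt b)^2$ give failure probability at most $2e^{-L}$ per edge and sample size.

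2. **Freedman's inequality:** for an adapted sequence with $|Y^k|\le B$, the bound
$$\Big|\sum_k(Y^k-\mathbb E_kY^k)\Big|=O\Big(\sqrt{L\textstyle\sum_k\mathbb E_k(Y^k)^2}+BL\Big)\quad\text{for all }T$$
fails with probability $O(Ke^{-L})$. We require it for the timely visits to each pair, and for $\langle\mathbb I^k,c^k-\tilde c^k\rangle$. We also require it for $\psi(b)(X^k-(X^k)^2)$ over the entries of each account, and for $X^k-(X^k)^2$ over the entries of each account in each block.

3. **Ville's inequality:** one of the nonnegative supermartingales in Lemmas 8, 9 and 11 exceeds $e^L$. Each starts at 1, so each does so with probability at most $e^{-L}$.

There are polynomially many such events, and none depends on the comparator. For large $C_0$ their total probability is at most $\delta/K$. Assume that none occurs.

On a known edge, $\sqrt{L/n^k}\le\frac\epsilon{10}\sqrt{\bar p^k}$ at the time of freezing. Hence

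$$p^0\le p\le(1+\epsilon)p^0\ \text{ on known edges},\qquad \hat q^k\le2q^k .$$

An unknown edge has probability at most $(2n_0+2L)/n^k(x)$. So the unknown edges out of $x$ have total probability at most $u^k(x)$. Let $p^k_\circ$ be $p$ restricted to known edges, and let $q^k_\circ=q^{\pi^k,p^k_\circ}\le q^k$.

Backward induction gives $|\hat Q^k(x)|\le(H-h+1)/2$. Consequently $|(\hat p^k-p_\circ^k)\hat V^k|\le\epsilon H/2\le\frac14$. Checking both branches of the maximum that defines $\hat Q^k$ gives

$$\hat Q^k\le f^k+p\hat V^k+(\hat p^k-p^k_\circ)\hat V^k.\tag{5}$$

### A.2 Stability and visit counts

Let ${\rm Var}^k(x)$ be the variance of $V^k_{h+1}$ under $p(\cdot|x)$. Let $\gamma=1/(10K)$, so that $\gamma\le\lambda$.

**Lemma 6.** *Both $\langle q^k,Q^k-V^k\rangle$ and $\langle q^k,\hat Q^k-\hat V^k\rangle$ lie in $[0,4\eta H^2]$. Moreover, $\langle q^k,{\rm Var}^k\rangle\le4H^2$, and $|q^{k+1}-q^k|\le\lambda(q^k+\gamma)$ in every coordinate.*

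*Proof.* We use only that $p\in\mathcal P^j$ for $j\le k$. Let $(Q,V)$ be either $(Q^k,V^k)$, or $(\hat Q^k,\hat V^k)$ with $(H-h+1)/2$ added at step $h$. In both cases $0\le Q\le H$ and $Q\le2+pV$. In the first case this holds because high choices have $w^k\le1$. In the second it follows from (5).

Let $\bar Q_h(s)$ and $\sigma_h^2(s)$ be the mean and variance of $Q(h,s,\cdot)$ under $\pi^k$. Jensen's inequality and $e^t\le1+t+t^2$ for $|t|\le1$ give $0\le\bar Q-V\le\eta\sigma^2$. Since $Q^2-(pV)^2\le4H$ and $0\le V\le\bar Q$,

$$\sigma_h^2(s)+\mathbb E_{a}\big[p(V^2)-(pV)^2\big]\le\mathbb E_a\big[p(V^2)\big]-V_h(s)^2+4H .$$

Along a trajectory of $\pi^k$ from any state and step, the expected sum of the right side is at most $4H^2$. This proves all claims but the last.

Let $M=\sum_h(Q(x_h)-\bar Q_h(s_h))$ along a trajectory of $\pi^k$, and let $t=1/(8H)$. Then $\mathbb E\exp(\pm2tM-4t^2\sum_h\sigma_h^2)\le1$. Also,

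$$\mathbb E\exp\Big(4t^2\sum_h\sigma_h^2\Big)\le\mathbb E\prod_h(1+8t^2\sigma_h^2)\le\sum_{j\ge0}(32t^2H^2)^j=2 .$$

For the second inequality, expand the product. In the terms of degree $j$, sum out the latest index using the bound $4H^2$, and repeat. By Cauchy–Schwarz, $\mathbb Ee^{\pm tM}\le\sqrt2$, so $\Pr(|M|>8HL)\le3e^{-L}$.

Let $\Lambda$ be the log-likelihood ratio of a trajectory under $\pi^{k+1}$ and $\pi^k$. Let $M$ and $\hat M$ be the two versions of the sum above. By (2),

$$|\Lambda|\le\eta H^2,\qquad|\Lambda|\le\tfrac\eta2(|M|+|\hat M|)+\eta^2H^3,$$

where the last term bounds the centered log-normalizers. Thus $|\Lambda|\le9\eta HL$ except with probability $6e^{-L}$. Since $|e^\Lambda-1|\le2|\Lambda|$,

$$|q^{k+1}(x)-q^k(x)|\le18\eta HL\,q^k(x)+12\eta H^2e^{-L}\le\lambda(q^k(x)+\gamma).\qquad∎$$

**Lemma 7.** *At most $2m+2N$ episodes are not regular, and*

$$\sum_{k\text{ regular}}\langle q^k,1/n^k\rangle\lesssim HSA,\qquad H\sum_k\min\{1,\langle q^k,u^k\rangle\}\lesssim H\beta+HN .$$

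*Proof.* If block $i\ge3$ is not regular, block $i-2$ contains more than $m/2$ late episodes. This gives the first claim.

Fix $x$, and let $a_i$ be the sum of $q^k(x)$ over the timely episodes of block $i$. By Lemma 6, $q^k(x)+\gamma$ changes by at most a factor of 2 within $3m$ episodes. So the sum of $q^k(x)$ over a regular block $i$ is at most $4a_{i-2}+2m\gamma$.

Freedman's inequality gives $1+\sum_{j\le i-2}a_j\lesssim n^k(x)$ throughout block $i$. Since $\sum_ia_i/(1+\sum_{j\le i}a_j)\le\ln(1+K)$, summing over blocks and pairs gives the second claim. The third follows from the first two. ∎

### A.3 Bounding Terms (A) and (B)

**Lemma 8.** *$(A)\lesssim H\beta+HN$ and $(B)\lesssim H\beta$.*

*Proof.* Fix a pair $x$ and one of the at most $L$ classes, and drop $x$ from the notation. Let $J^k$ indicate that episode $k$ is in the class and visits $x$. Define $g^1=0$ and

$$g^{k+1}=(1-3\lambda)\big(g^k+J^k(c^k-g^k)\big).$$

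Then $\tilde c^k=g^k$ for every $k$ in the class.

*Term (A).* We have $J^k(c^k-g^k)\le g^{k+1}-g^k+3\lambda$. Summing over episodes, classes and pairs,

$$\sum_k\langle\mathbb I^k,c^k-\tilde c^k\rangle\le LHSA(1+3\lambda K)+HN .$$

By Freedman's inequality, replacing $\mathbb I^k$ by $q^k$ costs $\widetilde O(H\sqrt K)$.

*Term (B).* Let $a^k=\lambda/(q^k+\lambda)$ and $F^k=1+a^kg^k$. Lemma 6 gives $a^{k+1}\le a^k/(1-\lambda)$. Omitting the superscript $k$,

$$F^{k+1}\le1+a(1-2\lambda)(g+J(c-g)).$$

Outside the class, this is at most $F$. Inside the class,

$$\mathbb E_kF^{k+1}\le1+a\big(g+q(c-g)-2\lambda g\big)+2\lambda^2 .$$

On the other hand,

$$F\,(1+\lambda(c-g))=1+a\big(g+q(c-g)+\lambda(1+g)(c-g)\big).$$

Since $(1+g)(c-g)\ge-2g$ and $F\ge1$, we obtain $\mathbb E_kF^{k+1}\le Fe^{\lambda(c-g)+2\lambda^2}$. Therefore

$$F^{k}\exp\Big(\sum_{j<k\text{ in the class}}\big(\lambda(g^j-c^j)-2\lambda^2\big)\Big),$$

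stopped at the first $k$ with $p\notin\mathcal P^k$, is a supermartingale. So the sum of $g^k-c^k$ over the class is at most $L/\lambda+2\lambda K$.

Finally, $16L\sum_k\ell^k\le\sum_k\tilde c^k$ in every coordinate, and $\tilde c^k=0$ in late episodes. Hence $(B)\le HL(L/\lambda+2\lambda K)$. ∎

### A.4 Bounding Term (C)

Let $z^k=pV^k-y^k$. Then $|z^k|\le w^k$. Also $z^k\le0$ for high choices, and $z^k\ge0$ otherwise.

**Lemma 9.** *$\sum_k\langle q^k-q^\star,z^k\rangle\lesssim H\beta+HN$.*

*Proof.* For an entry, $\rho\le1$ and $|X^k|\le\mu H\le\frac12$. Moreover,

$$\mathbb E_kX^k=\mu\rho q^kz^k,\qquad\mathbb E_k(X^k)^2\le\mu^2q^k\big({\rm Var}^k+(w^k)^2\big).$$

*Step 1: the comparator.* Fix an account. We have $e^{t-t^2}\le1+t$ for $t\ge-\frac12$. So $\exp\sum(X^k-(X^k)^2-\mathbb E_kX^k)$, with the sum over its entries, is a supermartingale.

High choices have $\rho q^k\ge\alpha$ and low choices have $\rho q^k\le\alpha$. In both cases $\mathbb E_kX^k\le\mu\alpha z^k$. The balance is therefore at most $L+\mu\alpha\sum z^k$, with the sum over the entries it includes.

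Consider the last block containing a high entry, if there is one. There $\psi(b)<2$, so $b>L+1$. The earlier entries thus have $\sum z^k\ge1/\mu\ge m/(SA)$. This block contributes at least $-m/(SA)$, and later entries contribute nonnegative terms. So $\sum z^k\ge0$ over the entries of every account.

Outside entries, $z^k(x)\ge0$ in timely episodes and $z^k(x)\ge-1$ in late ones. Hence $-\sum_k\langle q^\star,z^k\rangle\le HN$.

*Step 2: the learner in one episode.* By (1) and Lemma 6,

$$\langle q^k,z^k\rangle=\langle q^k,V^k-Q^k\rangle-V^k_1(s_{\rm init})+\langle q^k,\ell^k\rangle\le H .$$

Episodes that are late or not regular therefore contribute $O(Hm+HN)$.

For the other episodes, let $\kappa^k(x)=1-q^-/q^+$, or 0 if $q^+=0$. At every pair,

$$q^kz^k\le\frac{\psi(b)\,\mathbb E_kX^k}\mu+q^k\kappa^kw^k+SA\,q^k(w^k)^2+\frac1K,\tag{6}$$

where the first term is absent for inactive pairs. There are four cases.

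- For a high choice, $\psi(b)\rho\le1$ and $z^k\le0$.
- For a low choice, $\psi(b)\rho\ge1-\kappa^k$ and $z^k\ge0$.
- If $w^k>1/(SA)$, then $z^k\le SA(w^k)^2$.
- In the remaining case, $w^k\le1$ and $q^k(1-\kappa^k)\le q^-<1/K$.

*Step 3: the second-order terms.* Any $p',p''\in\mathcal P^k$ satisfy $\|\sqrt{p'(\cdot|x)}-\sqrt{p''(\cdot|x)}\|_2^2\le4SL/n^k(x)$. Hence $(w^k)^2\le4H^2SL/n^k$.

Let $\mathbb P$ and $\mathbb P'$ be the trajectory laws of $\pi^k$ under $p$ and $p'\in\mathcal P^k$. Replace $p$ by $p'$ one step at a time, starting from the last. The triangle inequality and Cauchy–Schwarz give

$$\|\sqrt{\mathbb P}-\sqrt{\mathbb P'}\|_2^2\le4HSL\langle q^k,1/n^k\rangle.$$

The same bound holds for $(\sqrt{\mathbb P(\mathcal E)}-\sqrt{\mathbb P'(\mathcal E)})^2$, for any event $\mathcal E$. So at every pair,

$$q^k(\kappa^k)^2\le4\big(\sqrt{q^+}-\sqrt{q^-}\big)^2\lesssim HS\langle q^k,1/n^k\rangle .$$

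Lemma 7 now gives

$$\sum_{k\text{ regular}}\big\langle q^k,(\kappa^k)^2+SA(w^k)^2\big\rangle\lesssim H^3S^3A^2\le H\beta.\tag{7}$$

The last three terms of (6) therefore sum to $\widetilde O(H\beta)$.

*Step 4: the first term of (6).* Fix an account. Let $v=\sum\mathbb E_k(X^k)^2$ over its entries. Let $Z_i=\sum(X^k-(X^k)^2)$ over its entries in block $i$, and let $b_i$ be its balance in that block.

The function $\Phi(b)=\int_0^b\psi$ is at most $2L+6$, and its derivative is 1-Lipschitz. Telescoping $\Phi$ gives $\sum_i\psi(b_i)Z_i\le2L+6+\frac12\sum_iZ_i^2$. By Freedman's inequality,

$$\sum\psi(b)\,\mathbb E_kX^k\lesssim1+v+\sum_iZ_i^2 .$$

Let $v_i\le m\mu^2H^2\le1$ be the part of $v$ from block $i$. Freedman's inequality within the block, followed by Cauchy–Schwarz, gives

$$Z_i^2\lesssim\Big(\sum|\mathbb E_kX^k|\Big)^2+v_i^2+v_i+\mu^2H^2\lesssim m\mu^2\sum q^k(w^k)^2+v_i+\mu^2H^2 .$$

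There are at most $2K/m$ blocks, and $\mu\le m\mu\le SA$. Hence

$$\frac1\mu\sum\psi(b)\,\mathbb E_kX^k\lesssim\frac1\mu+\mu\sum q^k{\rm Var}^k+SA\sum q^k(w^k)^2 .$$

Each pair has $O(L)$ accounts, with disjoint entries. By Lemma 6 and (7), the total over all accounts is $\widetilde O(HSA/\mu+\mu H^2K+H\beta)=\widetilde O(H\beta)$. ∎

Let $G^k=|\hat q^k-\theta^k|$ coordinatewise, and let $G=\sum_k\|G^k\|_1$.

**Lemma 10.** *$(C)+4LG\lesssim H\beta+HN$.*

*Proof.* At each state, $e^{\eta(V^k-Q^k)}$ and $e^{\eta(\hat V^k-\hat Q^k)}$ have mean 1 under $\pi^k$. By Cauchy–Schwarz, their geometric mean has mean at most 1. So (2) gives $\ln(\pi^{k+1}/\pi^k)\ge\frac\eta2(V^k-Q^k+\hat V^k-\hat Q^k)$. Summing,

$$\sum_k\langle q^\star,V^k-Q^k\rangle+\sum_k\langle q^\star,\hat V^k-\hat Q^k\rangle\le\frac{2H\ln A}\eta.\tag{8}$$

We bound both sums from below.

*The first sum.* We have $V^k-Q^k=(V^k-pV^k)-\ell^k+z^k$. By (1) and Lemma 6,

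$$\langle q^\star,V^k-Q^k\rangle\ge\langle q^k-q^\star,\ell^k-z^k\rangle-4\eta H^2.$$

By Lemma 9, the first sum is at least $(C)/(16L)-\widetilde O(H\beta+HN)$.

*The second sum.* By (1) and (5),

$$\langle q^\star,\hat V^k-\hat Q^k\rangle\ge\hat V^k_1(s_{\rm init})-\langle q^\star,f^k\rangle-\langle q^\star,(\hat p^k-p^k_\circ)\hat V^k\rangle .$$

On a known edge, $p=p^0(1+\epsilon\nu^\star)$ for a fixed $\nu^\star\in[0,1]$. From the time the edge becomes known, $\nu^k$ runs projected gradient descent, so

$$\sum_k(\nu^k-\nu^\star)\hat V^k_{h+1}(s')\le H/\eta+\eta HK.$$

Since $\sum_{s'}p^0(s'|x)\le1$, it follows that $\sum_k\langle q^\star,(\hat p^k-p^k_\circ)\hat V^k\rangle\le\epsilon H(H/\eta+\eta HK)\lesssim H\beta$.

Next, apply (1) to $\hat q^k$. Use $\hat Q^k\ge f^k+\hat p^k\hat V^k-Hu^k$, the bound $\hat q^k\le2q^k$, and Lemma 6, where the gap is nonnegative at each state. This gives

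$$\hat V^k_1(s_{\rm init})\ge\langle\hat q^k,f^k\rangle-8\eta H^2-2H\min\{1,\langle q^k,u^k\rangle\}.$$

The minimum with 1 is allowed because $|\hat V_1^k|$ and $|\langle\hat q^k,f^k\rangle|$ are at most $H/2$. By Lemma 7, the subtracted terms sum to $\widetilde O(H\beta+HN)$.

Finally, $\langle\hat q^k-q^\star,f^k\rangle=\frac14\|G^k\|_1-\langle q^\star-\theta^k,f^k\rangle$. We bound the last term as for the Prod algorithm (Cesa-Bianchi, Mansour and Stoltz 2007). A coordinate of $\theta^k$ grows only when it is below $\hat q^k\le2$, so $\theta^k\le3$. In each coordinate,

$$\sum_kf^k\le\frac{\ln(3SA)}\eta+\eta K,\qquad\sum_k\theta^kf^k=\frac{\theta^{T+1}-\theta^1}\eta\ge-\frac1{\eta SA}.$$

Hence $\sum_k\langle q^\star-\theta^k,f^k\rangle\lesssim H\beta$, and the second sum in (8) is at least $G/4-\widetilde O(H\beta+HN)$. Insert both lower bounds in (8) and multiply by $16L$. ∎

### A.5 Bounding Term (D)

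**Lemma 11.** *$(D)-4LG\lesssim H\beta+\Psi_T(\beta)$.*

*Proof.* *Step 1: each source has small weight.* Fix a pair $x$, a class and an episode $i$. Consider the exponential of the running sum of $q^k(x)$ over later episodes of the class, set to zero once one of them visits $x$. Since $e^q(1-q)\le1$, this is a supermartingale. Therefore

$$\sum_{k:\ (k,x)\text{ has source }(i,h)}q^k(x)\,\tilde c^k(x)\le(L+1)\,c^i_h.\tag{9}$$

*Step 2: the model error changes slowly.* Fix $x$ with $\hat q^k(x)>0$. This remains true in later episodes. Let $r^k=q^k_\circ(x)/\hat q^k(x)$.

The ratio $r^k$ is a weighted average of $\prod p/\hat p^k\in[e^{-\epsilon H},e^{\epsilon H}]$ over the paths of known edges to $x$. The weights are proportional to the path masses under $(\pi^k,\hat p^k)$.

Suppose no edge becomes known between $k$ and $k+1$. Then each product changes by $O(\epsilon\eta H)$, and the normalized weights change by $O(\eta H^2)$ in $\ell_1$ norm. The products lie in an interval of length $O(\epsilon H)$, so $|r^{k+1}-r^k|=O(\epsilon\eta H^3)=O(\eta)$.

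Let $\chi^k$ indicate that some edge becomes known in the $3\beta$ episodes after $k$. For $j=k+\Delta$ with $\Delta\le3\beta$, we conclude that $r^j\le2$ and $|r^j-r^k|=O(\eta\Delta+\epsilon H\chi^k)$.

*Step 3: the drift of one coordinate.* Since $\theta^j\ge(1-\eta)^\Delta\theta^k$, we have $\hat q^j\ge\hat q^k-\eta\Delta\hat q^k-G^k-G^j$. Combine this with $q^j\ge r^j\hat q^j$, with $\hat q^k\le2q^k$ and with Step 2. At the pair $x$,

$$q^k-q^j\le(q^k-q^k_\circ)+2G^k+2G^j+O\big(q^k(\eta\Delta+\epsilon H\chi^k)\big).\tag{10}$$

If $\hat q^k(x)=0$, then $q^k_\circ(x)=0$ and (10) is trivial.

*Step 4: summation.* A surrogate not delivered by episode $T$ contributes $q^k(x)\tilde c^k(x)$ to (D). Either its source has $d^i_h>\beta$, or $k>T-3\beta$. By (9), these surrogates contribute at most $(L+1)\Psi_T(\beta)+3H\beta$.

A surrogate delivered in episode $j=k+\Delta\le T$ contributes $\tilde c^k(x)(q^k(x)-q^j(x))$, where $\Delta\le2d^i_h+1\le3\beta$. We multiply (10) by $\tilde c^k(x)\in[0,1]$ and sum each of its terms.

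- We have $\|q^k-q^k_\circ\|_1\le H\min\{1,\langle q^k,u^k\rangle\}$. By Lemma 7, the first term contributes $\widetilde O(H\beta+HN)$.
- Each episode receives at most $L$ surrogates per pair. So the terms $2G^k+2G^j$ contribute at most $2(1+L)G\le4LG$.
- By (9) and $d^i_h\le\beta$, the term with $\eta\Delta$ contributes $\widetilde O(\eta HK+\Psi_T(\beta))$.
- There are at most $HS^2A$ edges, so $\sum_k\chi^k\le3\beta HS^2A$. The last term contributes $O(\epsilon H^3S^2A\beta)=O(\beta)$. ∎

Adding Lemmas 8, 10 and 11 in (3) cancels $G$. Since $HN\le\Psi_T(\beta)$, Proposition 5 follows.

## Appendix B. Doubling and the proof of Theorem 1

Phases start at stopping times, and there are at most $K$ of them. So with probability at least $1-\delta$, Proposition 5 holds in all phases. The rest of the argument is pathwise.

Fix any $\beta^\star\ge\beta_0$ and let $\Gamma^\star=H\beta^\star+\Psi(\beta^\star)$. The visible lateness is at most $\Psi(\beta)$, which is nonincreasing in $\beta$ and at most $2HK$. A phase therefore never triggers a restart if $H\beta\ge\Gamma^\star$ or $\beta\ge2K$. Hence there are $O(L)$ phases, and all have $H\beta\le2\Gamma^\star$.

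Consider a phase of length $T$. After its episode $T-1$, the visible lateness is at most $H\beta$. At that time, $\Psi_T(\beta)$ has three invisible parts.

- Late episodes among the last $m+1$ contribute at most $H(m+1)$.
- Unreported costs from episodes $k>T-\beta^\star$ contribute at most $H(\beta^\star+1)$.
- Every other unreported cost has delay at least $\beta^\star$, so these costs sum to at most $\Psi(\beta^\star)$.

Thus $\Psi_T(\beta)=O(\Gamma^\star)$. Summing Proposition 5 over the phases gives $\mathcal R_K\lesssim\Gamma^\star$. Since $\Psi$ is nonincreasing, the infimum of $\Gamma^\star$ over $\beta^\star\ge\beta_0$ is at most $H\beta_0+\Gamma$. This proves Theorem 1. ∎

## Appendix C. Proof of Theorem 4

We use two constructions. Both divide the first $n$ episodes into blocks of length $g$, where $1\le g\le n$.

**Delayed costs.** This is the blocking argument of Weinberger and Ordentlich (2002). Suppose $d^k\ge g$ for $k\le n$. The first action selects one of two absorbing states. In each complete block, a fresh fair coin decides which state costs 1 per step. All other costs are 0.

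The learner cannot see the coin during its block, so it pays $(H-1)/2$ per episode in expectation. By Khintchine's inequality, the better state pays $\Omega(Hg\sqrt{\lfloor n/g\rfloor})$ less in total. The expected regret is $\Omega(H\sqrt{ng})$, and $C^\star\le Hn$.

**Delayed trajectories.** We use a combination lock, as in lower bounds for batched RL (Zhang et al. 2022). Suppose $e^k\ge g$ for $k\le n$. Let $H'=\lfloor H/2\rfloor$, and draw secret actions $a_1,\dots,a_{H'}$ uniformly from $\{1,2\}$.

At step $h\le H'$, any action other than $a_h$ moves the learner from the initial state to an absorbing state. That state costs 1 at each step after $H'$. All other costs are 0, so $C^\star=0$.

Let $l=\lceil\log_2(2K)\rceil$ and $J=\lfloor H'/l\rfloor$. Fix the learner's random bits. Say that an episode of block $j\le J$ *advances* if it plays the first $jl$ secret actions.

The event that no episode before block $j$ advances is determined by the first $(j-1)l$ secret actions. On this event, the same actions determine all feedback available in block $j$. So, given this event, each episode of block $j$ advances with probability at most $2^{-l}\le1/(2K)$.

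With probability at least $\frac12$, no episode advances. The expected regret is therefore at least $\frac H4\min\{n,Jg\}$. If $J\ge1$, this is $\widetilde\Omega(H\min\{n,Hg\})$. If $J=0$, then $H=O(l)$. Each episode of the first block misses $a_1$ with probability at least $\frac12$, which gives the same bound.

**Part 1.** Assume $\bar\Gamma>0$ and let $\beta=\bar\Gamma/(3H)$. By the definition of $\bar\Gamma$, either $|\{k:e^k>\beta/H\}|\ge\beta$ or $\sum_k\min\{\beta,d^k\}\ge\beta^2$.

In the first case, put those episodes first. The lock with $n=\lceil\beta\rceil$ and $g=\lceil\beta/H\rceil$ gives regret $\widetilde\Omega(H\beta)$.

In the second case, sort the episodes by decreasing $d^k$. Comparison with the harmonic series shows that some $n$ satisfies $n\min\{\beta,d^n\}\ge\beta^2/(1+\ln K)$. With $g=\min\{n,d^n\}$ we get $ng\ge\beta^2/(1+\ln K)^2$. The first construction then gives regret $\widetilde\Omega(H\beta)$.

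**Part 2.** Assume $d\ge1$. The lock with $n=Hd$ and $g=d$ gives $\widetilde\Omega(H^2d)$. This covers both terms if $C\le Hd$. If $C>Hd$, the first construction with $n=\lfloor C/H\rfloor$ and $g=d$ gives $\Omega(\sqrt{HdC})$, and we take the harder of the two instances. ∎
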